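\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathfrak{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\clip}{clip}

\title{One Neuron of Width is Worth Exponential Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

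\begin{document}
\maketitle

\begin{abstract}
Networks of bounded width are universal approximators when their depth is unrestricted. We ask how much depth it takes to make up for width. For the sigmoid, tanh, ELU, SiLU and several other standard activation functions, and for every $k$, we show that some network of width $k+1$ and depth $L$ is not a limit of networks of width $k$ and depth at most $2^{(L-8)/7}$. The weights are unrestricted, and for the sigmoid and tanh almost every network is an example. The exponential order is correct: for essentially any activation function, a network with $n$ inputs, $m$ outputs, width $w$ and depth $L$ is a limit of networks of width $n+m+2$ and depth $(2w)^L$. For the ReLU, quasi-polynomial depth suffices at width $n+m+8$. The answer to the width efficiency problem, for approximation to arbitrary accuracy, therefore depends on the activation function.
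\end{abstract}

\section{Introduction}
Our starting point is the universality of deep narrow networks.

\begin{thm}[\citealp{KL}]\label{thm:KL}
Let $\rho\colon\R\to\R$ be continuous and nonaffine, and suppose that it is continuously differentiable, with nonzero derivative, at some point. Networks with activation function $\rho$, width $n+m+2$ and unrestricted depth are dense in $C(K;\R^m)$ for every compact $K\subseteq\R^n$.
\end{thm}

Width beyond $n+m+2$ thus adds nothing to what can be approximated, but it may save a great deal of depth. Kidger and Lyons note that one of their constructions spends much depth to remove a single neuron of width. \citet{Lu} had already asked whether such an expense is ever unavoidable: is there a wide network that no narrow network of subexponential size can approximate? This is the \emph{width efficiency problem}. It is the counterpart for width of the depth separation theorems of \citet{ES} and \citet{Tel}.

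We prove that for many standard activation functions there is such a network. The separation occurs between any two consecutive widths, and we determine its size up to the constant in the exponent. We also prove that there is no exponential separation for the ReLU, once the width is at least $n+m+8$.

Section~2 reviews earlier work and Section~3 states the results. Section~4 contains the proofs, apart from two that are placed in the appendices. Section~5 concludes.

\section{Existing work}
Much of the work on deep narrow networks concerns the least width at which they are universal \citep{HS, Park, Hwang, CW}. The lower bounds found there hold at every depth, and say nothing about widths above the threshold.

On width efficiency, \citet{Lu} proved a polynomial lower bound for the ReLU. \citet{VYS} showed that a ReLU network can be approximated to accuracy $\eps$, with high probability over the input, by a narrow network whose size is polynomial in the original size and in $\log(1/\eps)$. This settles the problem for the ReLU when the size may grow with the accuracy. They also gave an exact simulation, with width $O(n+L)$ and depth exponential in $L$. For general activation functions, the Register Model of \citet{KL} narrows networks with one hidden layer; see \citet{Stier} for error bounds. We know of no earlier superpolynomial lower bound at a width that exceeds the threshold by an arbitrary amount.

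A generic tanh network is essentially determined by the function it computes \citep{Fef}. This does not help with approximation, because the set of networks of a given size is not closed \citep{PRV}. Indeed Proposition~\ref{prop:upper} below shows that every wide network \emph{is} a limit of narrow networks of one fixed size.

We borrow several ideas. Measuring the information in real registers by the rank of their differentials goes back to \citet{Abelson}. We use the exponential function rather as a random oracle is used in pebbling arguments \citep{DNW}, with the theorem of \citet{Ax} in place of randomness. Limits are handled with the power series embeddings of \citet{DMM}. Our upper bounds reuse occupied registers, following \citet{BC} and \citet{Cat}. That limits add power to narrow programs is known in algebraic complexity \citep{BIZ}.

\section{Summary of Results}
Fix the number of inputs $n$ and the number of outputs $m$. The depth of a network is its number of hidden layers, and the output layer is affine.

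\begin{dfn}
Let $\NN^\rho(k,T)$ be the set of functions $\R^n\to\R^m$ computed by networks with activation function $\rho$, width $k$ and depth at most $T$. Let $\cost_\rho(k;w,L)$ be the least $T\geq1$ such that every member of $\NN^\rho(w,L)$ is a uniform limit on $[0,1]^n$ of members of $\NN^\rho(k,T)$. It is infinite if there is no such $T$.
\end{dfn}

\begin{dfn}\label{dfn:type}
A continuous $\rho\colon\R\to\R$ is \emph{exponential-like} if
\begin{enumerate}[label=(\roman*),nosep]
\item $\rho(z)=B(z,\e^{A(z)})$ for some semialgebraic functions $A$ and $B$, and
\item $\e^z$ is a locally uniform limit of functions of the form $a\rho(bz+c)+d$.
\end{enumerate}
\end{dfn}

The sigmoid, tanh, ELU, SELU, SiLU, Mish and the tanh form of GELU are exponential-like, as we check in Section~\ref{sec:prelim}. The following is our main theorem.

\begin{thm}\label{thm:main}
Let $\rho$ be exponential-like. For all $k,L\geq1$,
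\[
\cost_\rho(k;k+1,L)>2^{(L-8)/7}.
\]
If $k\geq2(n+m)$ then also $\cost_\rho(k;k+1,L)<20^L$.
\end{thm}

Neither bound depends on $k$. The two halves come from more general propositions. The lower bound holds against the following model.

\begin{dfn}[Exponential Model]
A \emph{machine} of width $k$ and depth $T\geq 1$ is given by semialgebraic maps $A_1,\dots,A_T$ and $B_1,\dots,B_{T+1}$. On a real parameter vector $\theta$ and an input $x\in\R$ it sets $s_0=0$ and computes
\[
g_t=A_t(\theta,x,s_{t-1})\in\R^k,\qquad s_t=B_t(\theta,x,s_{t-1},\e^{g_t})\in\R^k\qquad(1\leq t\leq T),
\]
with the exponential taken componentwise. Its output is $G_\theta(x)=B_{T+1}(\theta,x,s_T)\in\R$.
\end{dfn}

A machine sees the input at every step, and its semialgebraic work is free. So the model allows residual connections, gating, layer normalisation, and ReLU blocks of any fixed size inside a step.

Call a network \emph{generic} if its weights are algebraically independent over $\Q$. The biases are arbitrary. Almost every network is generic.

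\begin{prop}\label{prop:lower}
Let $\sigma(z)=R(\e^z)$, where $R$ is a nonconstant real rational function with no pole in $(0,\infty)$. Let $F\colon\R\to\R$ be a generic $\sigma$-network of width $w$ and depth $L$. Suppose that a machine of width $k<w$ and depth $T$ has parameters $\theta_1,\theta_2,\dots$ such that $G_{\theta_\nu}(x)\to F(x)$ for infinitely many $x$. Then
\[
T>2^{(L-1)/c-1},\qquad\text{where } c=2+\lfloor 6k/w\rfloor\leq7.
\]
\end{prop}

The upper bound holds for every activation function in Theorem~\ref{thm:KL}, and at the same width.

\begin{prop}\label{prop:upper}
Let $\rho$ be continuous, with a nonzero derivative at some point. Let $k\geq n+m+2$ and $b=\lfloor(k-n-m+1)/3\rfloor$. Then $\cost_\rho(k;w,L)<(2\lceil w/b\rceil)^L$.
\end{prop}

The separation is typical, both among networks and among continuous functions.

\begin{cor}\label{cor:ae}
Let $F$ be a generic sigmoid or tanh network of width $k+1$ and depth $L$. Let $\rho$ satisfy (i) of Definition~\ref{dfn:type}, and let $1\leq T\leq2^{(L-8)/7}$. Then $F$ has positive distance from $\NN^\rho(k,T)$ in $L^p([0,1]^n;\R^m)$ for every $p\in[1,\infty]$.
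\end{cor}

\begin{cor}\label{cor:baire}
Let $\rho$ be the sigmoid or tanh, and let $k\geq n+m+2$. Let $T_k(f,\eps)$ be the least depth of a $\rho$-network of width $k$ at uniform distance less than $\eps$ from $f$. For every $f$ in a dense $G_\delta$ subset of $C([0,1]^n;\R^m)$ there are $\eps_j\to0$ and $L_j\to\infty$ with
\[
T_{k+1}(f,\eps_j)\leq L_j,\qquad T_k(f,\eps_j)>2^{(L_j-8)/7}.
\]
\end{cor}

Finally, the ReLU behaves differently, even with arbitrary real weights.

\begin{thm}\label{thm:relu}
$\cost_{\relu}(n+m+8;w,L)\leq mn^2(2w)^{O(\log 2L)}$, with an absolute implied constant.
\end{thm}

\begin{rem}
Like the polynomial bound of \citet{Lu}, our lower bound shows that a distance is positive and does not estimate it. One should expect this distance to be extremely small, since simulations that work with digits, such as that of \citet{VYS}, need depth only polynomial in $\log(1/\eps)$. What Theorem~\ref{thm:main} excludes is a subexponential simulation whose size is independent of the accuracy.
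\end{rem}

\section{The cost of narrowness}
\subsection{Preliminaries}\label{sec:prelim}
Affine maps before and after a neuron can be absorbed into the adjacent layers, and composition is continuous for locally uniform convergence. So, when taking limits of networks, we may treat any locally uniform limit of functions $a\rho(bz+c)+d$ as one neuron. If $\rho'(\alpha)\neq0$ then the identity is such a limit, namely of $(\rho(\alpha+hz)-\rho(\alpha))/(h\rho'(\alpha))$ as $h\to0$. This is the register neuron of \citet{KL}.

We check the examples of Definition~\ref{dfn:type}. Write $S(z)=\e^z/(1+\e^z)$ for the sigmoid. SiLU is $zS(z)$, and Mish is $z((1+\e^z)^2-1)/((1+\e^z)^2+1)$. For these three, $\rho(z-a)/\rho(-a)\to\e^z$ as $a\to\infty$. Also $\tanh z=2S(2z)-1$, while ELU and SELU are linear for $z>0$ and affine in $\e^z$ for $z\leq 0$. The tanh form of GELU is $zS(A(z))$ for an increasing cubic $A$, and there $\rho(-a+z/A'(-a))/\rho(-a)\to\e^z$.

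We need two facts from linear algebra. For subspaces $Y,Y'$ of a finite-dimensional space, write
\[
\dim(Y\mid Y')=\dim(Y+Y')-\dim Y'.
\]
For a subspace $Y$ of a graded space $Z=Z_1\oplus\dots\oplus Z_L$, let $Y_l$ be the projection to $Z_l$ of $Y\cap(Z_1\oplus\dots\oplus Z_l)$. Then $\dim Y=\sum_l\dim Y_l$.

\begin{lem}\label{lem:graded}
For subspaces $Y,Y'\subseteq Z$ we have $\dim(Y\mid Y')\geq\sum_l\dim(Y_l\mid Y'_l)$. If $\Phi$ is linear, $\Phi Z_1=0$ and $\Phi Z_{l+1}\subseteq Z_l$, then $\dim(\Phi Y\mid Y')\geq\sum_{l<L}\dim(\Phi Y_{l+1}\mid Y'_l)$.
\end{lem}
\begin{proof}
Use $(Y+Y')_l\supseteq Y_l+Y'_l$ and $(\Phi Y)_l\supseteq\Phi Y_{l+1}$.
\end{proof}

Next let $\HH$ be a field of characteristic zero with a valuation ring $\OO=\kappa\oplus\mm$, where $\mm$ is the maximal ideal and $\kappa$ is a subfield. Let $\Lambda$ be a finite-dimensional $\Q$-vector space. A bar denotes reduction modulo $\mm$. For a subspace $\Omega\subseteq\HH\otimes\Lambda$, let $\Ob\subseteq\kappa\otimes\Lambda$ be the reduction of $\Omega\cap(\OO\otimes\Lambda)$.

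\begin{lem}\label{lem:reduce}
\begin{enumerate}[label=(\alph*),nosep]
\item $\Omega$ has a basis in $\OO\otimes\Lambda$ whose reduction is a basis of $\Ob$.
\item If some vectors in $\OO\otimes\Lambda$ have linearly independent reductions, then there is a linear functional with coefficients in $\OO$ that takes any prescribed values in $\OO$ on them.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Write a basis of $\Omega$ as the rows of a matrix. Choose a maximal square submatrix whose determinant has least valuation, and multiply by its inverse. By Cramer's rule the new matrix has entries in $\OO$. It contains an identity block, so its rows generate $\Omega\cap(\OO\otimes\Lambda)$ over $\OO$ and have independent reductions. (b) Some maximal minor of the given vectors is a unit of $\OO$.
\end{proof}

\subsection{Exponential Model}
Throughout this subsection we assume the hypotheses of Proposition~\ref{prop:lower}. The letters $p,q$ denote hidden neurons of $F$, and $z_p$ is the pre-activation of $p$, an analytic function of $x$. Thus $z_q=W_qx+b_q$ in the first layer, and
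\[
z_q=\sum_pW_{qp}\sigma(z_p)+b_q,\qquad F=\sum_pW_{*p}\sigma(z_p)+b_*
\]
afterwards, with each sum running over the preceding layer.

The plan is to attach to each interval of steps of the machine the part of $F$ that it has computed. We show that this part is nearly an initial segment of the layers of $F$, and that joining two adjacent intervals lengthens the longer segment by at most $c$ layers. The depth must then double for every $c$ layers of $F$.

The parameters $\theta_\nu$ may diverge, and a register may hold several numbers at very different scales. The first lemma deals with this by replacing the sequence with a single computation in a valued field.

\begin{lem}\label{lem:formal}
There are $\HH$, $\OO=\kappa\oplus\mm$ and $\Lambda$ as above, a subfield $P\subseteq\HH$ containing $\R$, and vectors $g_t,s_t\in\HH^k$, with the following properties.
\begin{enumerate}[label=\textup{(F\arabic*)}]
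\item The field $\kappa$ contains the germs of analytic functions of $x$ at some real point, and $\kappa\cap(P+\mm)=\R$.
\item Let $V$ be the $\Q$-span of the $z_p$ and the components of the $g_t$. There is a homomorphism $V\to\HH^\times$, written $g\mapsto\e^g$, that sends $z_p$ to the germ $\e^{z_p}$. There is a linear map $V\to\Lambda$, written $g\mapsto[g]$, with kernel $V\cap(P+\mm)$.
\item We have $s_0=0$. The vector $g_t$ is algebraic over $P(x,s_{t-1})$, and $s_t$ is algebraic over $P(x,s_{t-1},\e^{g_t})$. Some $G\in F+\mm$ is algebraic over $P(x,s_T)$.
\item There is a derivation $\dd\colon\HH\to\HH\otimes\Lambda$ that vanishes on $P(x)$ and satisfies $\dd\kappa\subseteq\kappa\otimes\Lambda$ and $\dd\mm\subseteq\mm\otimes\Lambda$.
\item For $g\in V$ we have $\dd\e^g/\e^g\in[g]+\mm\otimes\Lambda$. If $[g]=0$ then $\dd\e^g/\e^g=\dd g$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:formal}. Informally, $P$ holds the parameters and $\mm$ holds the quantities that tend to zero. The class $[g]$ identifies $\e^g$ up to a constant factor and a negligible relative error. The derivation $\dd$ differentiates with respect to the distinct exponentials, as if they were independent variables.

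\begin{lem}\label{lem:target}
We have $\dd\sigma^{(j)}(z_p)=\sigma^{(j+1)}(z_p)[z_p]$ for $j\geq0$. The classes $[z_p]$ are linearly independent. The elements $\sigma'(z_p)$ and $\sigma''(z_p)$ are nonzero, and the $\sigma'(z_p)$ are algebraically independent over $\R$.
\end{lem}
\begin{proof}
Since $\e^{z_p}\in\kappa$, (F4) and (F5) give $\dd\e^{z_p}=\e^{z_p}[z_p]$. Each $\sigma^{(j)}$ is a rational function of $\e^z$, so the formula follows. Neither $\sigma'$ nor $\sigma''$ vanishes identically. Hence $\sigma'(z_p)$ and $\sigma''(z_p)$ are nonzero whenever $z_p$ is nonconstant, and in particular whenever $[z_p]\neq0$.

Suppose that $z=\sum_qr_qz_q$ is a nontrivial rational combination with $[z]=0$, chosen so that its highest layer $l$ is as low as possible. Then $z\in\R$ by (F1) and (F2). If $l=1$, this contradicts genericity. If $l>1$, the classes from earlier layers are independent. For $p$ in layer $l-1$, the coefficient of $[z_p]$ in $\dd z$ is then $\sigma'(z_p)\sum_qr_qW_{qp}$, with $q$ running over layer $l$. This is nonzero, contradicting $\dd z=0$.

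Finally, the $\sigma'(z_p)$ have linearly independent differentials, so they are algebraically independent over $\R$.
\end{proof}

Let $Z_l\subseteq\Lambda$ be the span of the $[z_p]$ with $p$ in layer $l$, and let $Z=Z_1\oplus\dots\oplus Z_L$. We use the same symbol for a subspace of $\Lambda$ and for its $\kappa$-span. Sums, intersections and dimensions are unaffected by this.

A \emph{window} is a nonempty interval of steps $I=\{a+1,\dots,a'\}$. Its \emph{exponents} are the components of the $g_t$ with $t\in I$. Let $\Lambda_I$ be the span of their classes, and put
\[
Y(I)=\Lambda_I\cap Z,\qquad y_l(I)=\dim Y(I)_l\in\{0,\dots,w\}.
\]
The number $y_l(I)$ measures how much of layer $l$ is computed during $I$. Let $E_I$ be the relative algebraic closure in $\HH$ of $P(x,s_a,\e^{g_t}:t\in I)$. By (F3) it contains $g_t$ and $s_t$ for $t\in I$.

For a subfield $E\subseteq\HH$, let $\Omega(E)$ be the $\HH$-span of $\dd E$, and let $\overline E\subseteq\kappa$ be the reduction of $E\cap\OO$, which is a field. Algebraic extensions do not change $\Omega(E)$. By (F4),
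\begin{equation}\label{eq:residue}
\dd\overline E\subseteq\Ob(E).
\end{equation}
Finally let $\omega(g)=\dd\e^g/\e^g-\dd g$. This is $\Q$-linear in $g\in V$, and by (F5) it depends only on $[g]$.

\begin{lem}[One window]\label{lem:one}
Let $I$ be a window.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Ob(E_I)$ contains $\Lambda_I$, with codimension at most $k$.
\item $\sum_{l<L}\min\{y_{l+1}(I),\,w-y_l(I)\}\leq k$.
\item If $I=\{1,\dots,T\}$ then $y_L(I)=w$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By (F3), the components of $\dd g_t$ lie in the span of those of $\dd s_{t-1}$. The components of $\dd s_t$ lie in the span of those of $\dd s_{t-1}$ and $\dd\e^{g_t}$. Also $\dd\e^g/\e^g=\dd g+\omega(g)$. By induction on $t$, the space $\Omega(E_I)$ is spanned by the $k$ components of $\dd s_a$ and the $\omega(g)$ for the exponents $g$ of $I$. So its dimension is at most $k+\dim\Lambda_I$. By Lemma~\ref{lem:reduce}(a) the same holds for $\Ob(E_I)$, which contains $\Lambda_I$ by (F5).

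(b) Define a $\kappa$-linear map $\Phi$ on $Z$ by
\[
\Phi[z_q]=\dd z_q=\sum_pW_{qp}\sigma'(z_p)[z_p],
\]
the sum being empty in the first layer. Let $z$ be a rational combination of the $z_q$ with $[z]\in Y(I)$. By (F2), $z$ is congruent modulo $\mm$ to an element of $P$ plus a rational combination of exponents of $I$. Thus $z\in\overline{E_I}$, and $\Phi[z]\in\Ob(E_I)$ by \eqref{eq:residue}. Write $Y=Y(I)$. Since $\Phi Y\subseteq Z$, part (a) gives
\[
\dim(\Phi Y\mid Y)=\dim(\Phi Y\mid\Lambda_I)\leq k.
\]
Now $\dim(\Phi Y_{l+1}\mid Y_l)$ is the rank of $QW\Sigma Q'$. Here the rows of $Q$ are a rational basis of $Y_{l+1}$, the columns of $Q'$ are a rational basis of the annihilator of $Y_l$, the matrix $W$ holds the weights between the two layers, and $\Sigma$ is diagonal with entries $\sigma'(z_p)$. These entries are algebraically independent over $\R$, so the rank is at least that of $QWQ'$. The entries of $W$ are algebraically independent over $\Q$, so $QWQ'$ has the largest possible rank, namely $\min\{y_{l+1}(I),w-y_l(I)\}$. Apply Lemma~\ref{lem:graded}.

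(c) Here $\dd s_0=0$, so the proof of (a) gives $\Ob(E_I)=\Lambda_I$. By (F3) and \eqref{eq:residue}, this space contains $\dd F=\sum_pW_{*p}\sigma'(z_p)[z_p]$. The coefficients in this sum are linearly independent over $\Q$. So every rational functional that vanishes on $\Lambda_I$ vanishes on each $[z_p]$ of the last layer.
\end{proof}

We must now compare a window with its two halves. Although $\Lambda_{I\cup J}=\Lambda_I+\Lambda_J$, the space $Y(I\cup J)$ can be larger than $Y(I)+Y(J)$. For instance $\e^{z_p}$ might be formed as $\e^{z_p+h}\e^{-h}$, with one factor from each window. The next lemma shows that the following layer cannot then be computed. Write $a_+=\max\{a,0\}$.

\begin{lem}[Two windows]\label{lem:two}
If the window $J$ begins immediately after the window $I$ ends, then
\[
\sum_{l<L}\bigl(y_{l+1}(I\cup J)-y_l(I)-y_l(J)\bigr)_+\leq3k.
\]
\end{lem}
\begin{proof}
We construct a derivation $\delta$ that kills everything computed in $I$, and sends everything computed in $J$ into a field only slightly larger than $E_J$. We then apply $\delta$ followed by $\dd$ to the pre-activations computed in $I\cup J$.

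\emph{The derivation.} List the exponents of $J$ in order of their steps, and then all the $z_p$. Call a member of the list a \emph{pivot} if its class is not in the span of $\Lambda_I$ and the classes of earlier members. The classes of the pivots are a basis of $(\Lambda_I+\Lambda_J+Z)/\Lambda_I$. Let $\mathcal B$ be a maximal set of pivots whose classes are $\kappa$-independent modulo $\Ob(E_I)$. By Lemma~\ref{lem:one}(a), at most $k$ pivots lie outside $\mathcal B$.

Let $\alpha\in\Q^{\mathcal B}$. By Lemma~\ref{lem:reduce} and (F5), there is a functional $\xi$ on $\HH\otimes\Lambda$, with coefficients in $\OO$, such that
\[
\xi(\Omega(E_I))=0,\qquad \xi(\dd\e^g/\e^g)=\alpha_g\quad(g\in\mathcal B).
\]
Its reduction $\overline\xi$ vanishes on $\Ob(E_I)$ and sends $[g]$ to $\alpha_g$ for $g\in\mathcal B$. Put $\xi_p=\overline\xi([z_p])$. If $[z_p]\notin\Ob(E_I)$, then modulo this space $[z_p]$ is a nonzero $\kappa$-combination of the classes from $\mathcal B$. In that case $\xi_p$ is a nonzero linear form in $\alpha$. We may therefore fix $\alpha$ so that
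\begin{equation}\label{eq:zero}
\xi_p=0\quad\text{only if}\quad[z_p]\in\Ob(E_I).
\end{equation}
Let $\delta=\xi\circ\dd$. This is a derivation of $\HH$ that vanishes on $E_I$ and preserves $\OO$ and $\mm$.

\emph{The field.} Adjoin $\delta\e^g/\e^g$ to $E_J$ for every pivot $g$, and let $E$ be the relative algebraic closure of the result in $\HH$. All but at most $k$ of the adjoined elements are rational numbers. Hence
\begin{equation}\label{eq:twok}
\Ob(E)\text{ contains }\Lambda_J,\text{ with codimension at most }2k.
\end{equation}

We claim that $\delta g$ and $\delta\e^g/\e^g$ lie in $E$ for each exponent $g$ of $J$, and argue by induction along the list. The exponent $g$ is algebraic over the field generated by $P(x)$, the state entering $J$, and the exponentials of earlier exponents of $J$. That state lies in $E_I$. So $\delta$ sends all these generators into $E$, and therefore $\delta g\in E$. If $g$ is a pivot, there is nothing more to prove. Otherwise $\omega(g)$ is a rational combination of terms $\omega(g')$, where $g'$ is an exponent of $I$ or an earlier exponent of $J$. In the first case $\xi(\omega(g'))=0$, and in the second $\xi(\omega(g'))\in E$. Thus $\delta\e^g/\e^g=\delta g+\xi(\omega(g))\in E$, which proves the claim.

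Also every $\xi_p$ lies in $\overline E$. Indeed, modulo $\Lambda_I$ the class $[z_p]$ is a rational combination of classes of pivots $g$, and $\overline\xi([g])$ is the reduction of $\delta\e^g/\e^g$.

\emph{Differentiating twice.} Let $z=\sum_qr_qz_q$ be a rational combination with $[z]\in Y(I\cup J)$. By (F2) we may write $z=g'+g''+\mu$, where $g'\in E_I$, $g''$ is a rational combination of exponents of $J$, and $\mu\in\mm$. Then $\delta z=\delta g''+\delta\mu$. Here $\delta z\in\OO$, $\delta g''\in E$ and $\delta\mu\in\mm$. So $\overline E$ contains
\[
\overline{\delta z}=\sum_{q,p}r_qW_{qp}\sigma'(z_p)\xi_p.
\]
Apply $\dd$. By \eqref{eq:residue} the result lies in $\Ob(E)$, and so does each $\dd\xi_p$. Therefore $\Psi[z]\in\Ob(E)$, where $\Psi$ is the $\kappa$-linear map on $Z$ given by
\[
\Psi[z_q]=\sum_pW_{qp}\sigma''(z_p)\xi_p[z_p].
\]
Since $\Psi$ takes values in $Z$, \eqref{eq:twok} gives $\dim(\Psi Y(I\cup J)\mid Y(J))\leq2k$.

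Let $n_l$ be the number of $p$ in layer $l$ with $\xi_p=0$. The square weight matrices are invertible and $\sigma''(z_p)\neq0$, so the kernel of $\Psi$ on $Z_{l+1}$ has dimension $n_l$. By Lemma~\ref{lem:graded},
\[
\sum_{l<L}\bigl(y_{l+1}(I\cup J)-n_l-y_l(J)\bigr)_+\leq2k.
\]
Let $N$ be the span of the $[z_p]$ with $\xi_p=0$. By \eqref{eq:zero} and Lemma~\ref{lem:one}(a), $\dim(N\mid Y(I))\leq k$. So Lemma~\ref{lem:graded} gives $\sum_l(n_l-y_l(I))_+\leq k$. Adding the last two inequalities proves the lemma.
\end{proof}

\subsection{Key results}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a window $I$ and write $y_l=y_l(I)$. Call an index $l<L$ \emph{high} if $y_l+y_{l+1}>w$, and \emph{low} otherwise. In Lemma~\ref{lem:one}(b), a high index contributes $w-y_l$ and a low index contributes $y_{l+1}$. If $l$ were low and $l+1$ high, together they would contribute $w>k$. So all high indices precede all low ones.

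Let $\hgt(I)\in\{1,\dots,L\}$ be one more than the number of high indices. Lemma~\ref{lem:one}(b) now reads
\begin{equation}\label{eq:step}
\sum_{l<\hgt(I)}(w-y_l(I))+\sum_{l>\hgt(I)}y_l(I)\leq k.
\end{equation}
A window of one step has $\sum_ly_l\leq\dim\Lambda_I\leq k$, so its height is $1$. The window $\{1,\dots,T\}$ has $y_L=w>k$, so its height is $L$.

Let $I,J$ be adjacent, let $h=\max\{\hgt(I),\hgt(J)\}$, and suppose that $\Delta=\hgt(I\cup J)-h-2$ is positive. There are $\Delta$ indices $l$ with $h<l<\hgt(I\cup J)-1$. Summing over them and using \eqref{eq:step} for each of the three windows,
\[
\sum_l\bigl(y_{l+1}(I\cup J)-y_l(I)-y_l(J)\bigr)\geq w\Delta-3k.
\]
By Lemma~\ref{lem:two}, $w\Delta\leq6k$. So in all cases
\[
\hgt(I\cup J)\leq\max\{\hgt(I),\hgt(J)\}+c.
\]
Halving $\{1,\dots,T\}$ repeatedly gives $L\leq1+c\lceil\log_2T\rceil<1+c(1+\log_2T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
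We use $n$ registers for the input $x$, and $\max\{m,b\}+b$ working registers. The choice of $b$ leaves at least $b$ further neurons in each layer. Let $\mathcal C_T$ be the set of maps from the register space to itself that are locally uniform limits of $\rho$-networks of width $k$ and depth at most $T$. In particular $\mathcal C_0$ consists of the affine maps. Each $\mathcal C_T$ is closed, and $\mathcal C_T\circ\mathcal C_{T'}\subseteq\mathcal C_{T+T'}$. By Section~\ref{sec:prelim}, $\mathcal C_1$ contains every map that adds to the registers a linear function of the outputs of $b$ neurons.

Let $h^0(x)=x$, and let $h^l(x)$ be the $l$th hidden layer of the given network. Put $N=\lceil w/b\rceil$, $T_0=0$ and $T_l=N(2T_{l-1}+1)$, so that $T_l\leq(2N)^l-1$. We claim that for any block $u$ of at most $\max\{m,b\}$ working registers and any affine $\phi$, the map
\[
u\leftarrow u+\phi(h^l(x)),
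\]
with all other registers unchanged, belongs to $\mathcal C_{T_l}$.

This is clear for $l=0$. For $l>0$, split layer $l$ into $N$ groups of at most $b$ neurons. Let $z(x)$ be the vector of pre-activations of one group, which is affine in $h^{l-1}(x)$. Let $M\rho(z(x))$ be the contribution of this group to $\phi(h^l(x))$. Choose a block $v$ of working registers, disjoint from $u$ and of the same size as the group. For $\eta>0$, perform in turn
\[
v\leftarrow\eta v,\qquad v\leftarrow v+z(x),\qquad u\leftarrow u+M\rho(v),\qquad v\leftarrow v-z(x),\qquad v\leftarrow v/\eta.
\]
By induction the composite lies in $\mathcal C_{2T_{l-1}+1}$. It restores $v$ and adds $M\rho(\eta v+z(x))$ to $u$. Let $\eta\to0$, compose over the $N$ groups, and add the constant term of $\phi$. This proves the claim.

Now start with the working registers at zero, and take $\phi$ to be the output layer.
\end{proof}

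\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ be a generic network with activation function $\e^z$, width $k+1$ and depth $L$, which reads only the first input and writes only to the first output. By (ii) of Definition~\ref{dfn:type}, $F$ is a uniform limit of members of $\NN^\rho(k+1,L)$. If $T=\cost_\rho(k;k+1,L)$ is finite, then $F$ is a uniform limit of members of $\NN^\rho(k,T)$. Pass to a subsequence of constant depth, and restrict to the first coordinate axis and the first output. By (i), these functions are computed by one machine of width $k$ and depth at most $T$. Proposition~\ref{prop:lower} gives $T>2^{(L-8)/7}$.

For the upper bound, (i) shows that $\rho$ is definable in an o-minimal structure (see Appendix~\ref{app:formal}), so it is $C^1$ outside a finite set. It is nonconstant by (ii). Hence Proposition~\ref{prop:upper} applies. If $k\geq2(n+m)$ then $j=k-n-m+1\geq k/2+1\geq3$. So $b=\lfloor j/3\rfloor\geq j/5>(k+1)/10$, and $2\lceil(k+1)/b\rceil\leq20$.
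\end{proof}

\subsection{Extensions}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
If the distance were zero, a sequence in $\NN^\rho(k,T)$ of constant depth would converge to $F$ almost everywhere. By Fubini's theorem, it would converge at infinitely many points of some line parallel to the first axis. On this line the other inputs are absorbed into the biases, so the first output of $F$ is a generic network of one variable. The sigmoid is a rational function of $\e^z$. So is $\tanh(z/2)$, and doubling weights preserves genericity. This contradicts Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:baire}]
For each generic $F$ of width $k+1$ and depth $L\geq8$, choose a positive $\eps_F<1/L$ that is less than half the uniform distance from $F$ to $\NN^\rho(k,\lfloor2^{(L-8)/7}\rfloor)$. Every $f$ with $\|f-F\|_\infty<\eps_F$ has $T_{k+1}(f,\eps_F)\leq L$ and $T_k(f,\eps_F)>2^{(L-8)/7}$.

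Let $U_j$ be the union of these open balls over all $F$ of depth at least $j$. It is dense: approximate by Theorem~\ref{thm:KL}, add layers that approximate the identity, and perturb the weights. By Baire's theorem, $\bigcap_jU_j$ is a dense $G_\delta$.
\end{proof}

For the ReLU, a network becomes a product of matrices once the signs of its neurons are known. All the signs fit into one register, and a matrix product can be evaluated by a recursion of depth $\log L$ instead of $L$. This gives Theorem~\ref{thm:relu}, which is proved in Appendix~\ref{app:relu}.

\section{Conclusion}
For the sigmoid, tanh and the other exponential-like activation functions, the depth needed to give up one neuron of width, with no loss of accuracy, is $2^{\Theta(L)}$ at every width from $2(n+m)$ onwards. For the ReLU it is at most quasi-polynomial from width $n+m+8$ onwards. The universality theorem treats these activation functions alike, but they differ in how they trade width for depth.

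Some questions remain. The lower bound does not cover softplus, the error function form of GELU, the sine or polynomials as the activation function of the wide network. When $w$ is much larger than $k$, we leave the base of the exponential between $\sqrt2$ and $O(w/k)$. It would also be valuable to bound the accuracy at which the separation begins.

\begin{thebibliography}{99}
\small
\bibitem[Abelson(1980)]{Abelson} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J.~ACM}, 27:384--392, 1980.
\bibitem[Ax(1971)]{Ax} J.~Ax. On Schanuel's conjectures. \emph{Ann.\ of Math.}, 93:252--268, 1971.
\bibitem[Ben-Or and Cleve(1992)]{BC} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J.~Comput.}, 21:54--58, 1992.
\bibitem[Bringmann et~al.(2018)]{BIZ} K.~Bringmann, C.~Ikenmeyer and J.~Zuiddam. On algebraic branching programs of small width. \emph{J.~ACM}, 65(5), 2018.
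\bibitem[Buhrman et~al.(2014)]{Cat} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff and F.~Speelman. Computing with a full memory: catalytic space. \emph{STOC}, 2014.
\bibitem[Chu and Weinkove(2026)]{CW} B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
\bibitem[van den Dries et~al.(1994)]{DMM} L.~van den Dries, A.~Macintyre and D.~Marker. The elementary theory of restricted analytic fields with exponentiation. \emph{Ann.\ of Math.}, 140:183--205, 1994.
\bibitem[Dwork et~al.(2005)]{DNW} C.~Dwork, M.~Naor and H.~Wee. Pebbling and proofs of work. \emph{CRYPTO}, 2005.
\bibitem[Eldan and Shamir(2016)]{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem[Fefferman(1994)]{Fef} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev.\ Mat.\ Iberoamericana}, 10:507--555, 1994.
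\bibitem[Hanin and Sellke(2017)]{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem[Hwang(2023)]{Hwang} G.~Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.
\bibitem[Kidger and Lyons(2020)]{KL} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020. arXiv:1905.08539.
\bibitem[Lu et~al.(2021)]{LSYZ} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J.~Math.\ Anal.}, 53(5), 2021.
\bibitem[Lu et~al.(2017)]{Lu} Z.~Lu, H.~Pu, F.~Wang, Z.~Hu and L.~Wang. The expressive power of neural networks: a view from the width. \emph{NeurIPS}, 2017. arXiv:1709.02540.
\bibitem[Park et~al.(2021)]{Park} S.~Park, C.~Yun, J.~Lee and J.~Shin. Minimum width for universal approximation. \emph{ICLR}, 2021.
\bibitem[Petersen et~al.(2021)]{PRV} P.~Petersen, M.~Raslan and F.~Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found.\ Comput.\ Math.}, 21:375--444, 2021.
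\bibitem[Stier(2026)]{Stier} J.~Stier. Trading width for depth: exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.
\bibitem[Telgarsky(2016)]{Tel} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem[Vardi et~al.(2022)]{VYS} G.~Vardi, G.~Yehudai and O.~Shamir. Width is less important than depth in ReLU neural networks. \emph{COLT}, 2022. arXiv:2202.03841.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:formal}}\label{app:formal}
Let $\R_{\mathrm{an}}$ be the ordered real field with all restricted analytic functions, and let $T_{\mathrm{an}}$ be its theory. Let $\R_{\mathrm{an,exp}}$ also have the full exponential. The natural valuation of an ordered field is written $v$, so that $v(a)>0$ means that $a$ is infinitesimal. We use the following results of \citet{DMM}.
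\begin{enumerate}[label=(D\arabic*)]
\item $\R_{\mathrm{an,exp}}$ is o-minimal. The theory $T_{\mathrm{an}}$ is o-minimal and model complete.
\item For a divisible ordered abelian group $\Gamma$, the Hahn field $\R((\Gamma))$ of series $\sum f_\alpha X^\alpha$ with well-ordered support is a model of $T_{\mathrm{an}}$. Analytic functions are evaluated in it by their Taylor series.
\item Every model $M$ of $T_{\mathrm{an}}$ has a valuation-preserving embedding, as a model of $T_{\mathrm{an}}$, into $\R((v(M^\times)))$.
\end{enumerate}

These have a standard consequence. Let $a>0$ lie in a larger model, with $v(a)\notin v(M^\times)$, and let $M\langle a\rangle$ be the model generated by $M$ and $a$. Then an embedding as in (D3) extends to
\begin{equation}\label{eq:extend}
M\langle a\rangle\longrightarrow\R((v(M^\times)\oplus\Q v(a))),\qquad a\mapsto X^{v(a)}.
\end{equation}
This is because $a$ and $X^{v(a)}$ make the same cut in $M$, and so have the same type over $M$ by (D1). In particular the value group of $M\langle a\rangle$ is $v(M^\times)\oplus\Q v(a)$, and the extension preserves the valuation.

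We also use the theorem of \citet{Ax}. In a differential field of characteristic zero with constant field $\R$, let $a_1,\dots,a_d$, where $d\geq1$, be $\Q$-linearly independent modulo $\R$. If $u_i'/u_i=a_i'$ for each $i$, then $\R(a_1,u_1,\dots,a_d,u_d)$ has transcendence degree at least $d+1$ over $\R$.

\paragraph{One nonstandard computation.}
Let $\mathcal X\subseteq\R$ be the infinite set on which $G_{\theta_\nu}\to F$. By the compactness theorem, some elementary extension $P$ of $\R_{\mathrm{an,exp}}$ contains a parameter vector $\theta$ and an infinitesimal $\eps>0$ such that $|G_\theta-F|<\eps$ on $\mathcal X$. By o-minimality, this inequality holds throughout the interval of $P$ between some two points $x_0<x_1$ of $\mathcal X$.

In a further elementary extension, choose an infinitesimal $\tau$ larger than every infinitesimal of $P$. Call a value $\alpha$ \emph{large} if $|\alpha|>Nv(\tau)$ for every integer $N$. Roots of infinitesimals are infinitesimal, so all nonzero elements of $v(P^\times)$ are large.

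Run the machine with parameter $\theta$ on the input $x=x_0+\tau$. This defines $g_t$, $s_t$ and $G$, and $|G-F(x)|<\eps$. The value of a semialgebraic function is algebraic over the field generated by $\R$ and its arguments. This gives the algebraicity statements in (F3).

\paragraph{The embedding.}
We go through the exponents of the machine in order, selecting some of them as $\gamma_1,\dots,\gamma_r$. At each stage put
\[
M=P\langle\tau,\e^{\gamma_1},\dots,\e^{\gamma_r}\rangle,\qquad U=P+\sum_i\Q\gamma_i,\qquad\Gamma=\{v(\e^u):u\in U\}.
\]
We maintain three conditions.
\begin{enumerate}[label=(\alph*),nosep]
\item Each exponent $g$ treated so far lies in $M$, as does $\e^g$, and $g$ differs from an element of $U$ by an infinitesimal.
\item $\Gamma=v(P^\times)\oplus\bigoplus_i\Q v(\e^{\gamma_i})$, and its nonzero elements are large.
\item $M$ has a valuation-preserving embedding into $\R((\Gamma\oplus\Q v(\tau)))$ that sends $P$ into $\R((v(P^\times)))$ and sends $\tau$ and the $\e^{\gamma_i}$ to monomials.
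\end{enumerate}
They hold at the start by (D3) and \eqref{eq:extend}.

The next exponent $g$ lies in $M$, because $M$ is real closed and contains all earlier exponentials. Suppose that $g-u$ is bounded by a real number for some $u\in U$. Changing $u$ by a real number makes $g-u$ infinitesimal. Then $\e^g=\e^u\e^{g-u}\in M$, and we do not select $g$.

Otherwise every $g'\in(U+\Q g)\setminus U$ is an infinite element of $M$. By (b) and (c), $|g'|>\tau^{-\beta}$ for some rational $\beta>0$. Hence $|g'|>N\log(1/\tau)$ for every integer $N$, and so $v(\e^{g'})$ is large. In particular $v(\e^g)\notin\Gamma\oplus\Q v(\tau)$. We select $\gamma_{r+1}=g$ and apply \eqref{eq:extend}, and the conditions persist.

At the end, let $\kappa=\R((\tau^{\Q}))$. By (b) the order on $\Gamma\oplus\Q v(\tau)$ is lexicographic, so the Hahn field in (c) is
\[
\HH=\kappa((\Gamma)).
\]
Identify $M$ with its image. Let $\OO$ and $\mm$ be the sets of series whose exponents in $\Gamma$ are nonnegative and positive respectively. An analytic germ at $x_0$, evaluated at $x$, is its Taylor series in $\tau$, which lies in $\kappa$. Elements of $P$ have real coefficients. This gives (F1). Since $v(\eps)$ is large we have $G-F\in\mm$, which completes (F3).

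\paragraph{The classes.}
By (a), every $g\in V$ can be written
\begin{equation}\label{eq:decomp}
g=\pi+\sum_ir_i\gamma_i+a+\mu,\qquad\text{so that}\qquad\e^g=\e^\pi X^{\sum_ir_iv(\e^{\gamma_i})}\exp(a)\exp(\mu).
\end{equation}
Here $\pi\in P$, the $r_i$ are rational, $a\in\kappa$ is infinitesimal, $\mu\in\mm$, and $\exp$ is the formal power series.

The $r_i$ and $a$ are determined by $g$. To see this, suppose $g=0$. Then $\pi+\sum_ir_i\gamma_i$ is infinitesimal, so its exponential has valuation zero, and all $r_i$ vanish by (b). So $\pi$ is infinitesimal and lies in $\mm$, which forces $a=0$.

Let $\Lambda_0\subseteq\kappa$ be the finite-dimensional $\Q$-space of the $a$ that occur. Put $\Lambda=\Q^r\oplus\Lambda_0$ and $[g]=((r_i),a)$. This gives (F2).

\paragraph{Independence.}
Let $a_1,\dots,a_d$ be a basis of $\Lambda_0$. The first layer of $F$ shows that $d\geq1$. Let $\kappa_0$ be the relative algebraic closure of $\R(\tau,\exp a_1,\dots,\exp a_d)$ in $\kappa$. It contains $\exp a$ for all $a\in\Lambda_0$. We claim that it also contains $\Lambda_0$.

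It contains each $z_p$, since $z_p$ is a rational function of $x$ and the earlier $\e^{z_q}$. For the machine, note that $\HH_0=\kappa_0((\Gamma))$ is real closed and contains $P(x)$. Suppose that it contains all exponents before $g$, together with their exponentials. Then $g\in\HH_0$ by (F3). The $\gamma_i$ occurring in \eqref{eq:decomp} come no later than $g$, so $a+\mu\in\HH_0$. Hence $a\in\kappa_0$ and $\mu\in\HH_0$. Then $\exp\mu\in\HH_0$, and so $\e^g\in\HH_0$. The claim follows by induction.

By Ax's theorem for the derivation $\dd/\dd\tau$ of $\kappa$, the field $\kappa_0$ has transcendence degree at least $d+1$ over $\R$. So $\tau,\exp a_1,\dots,\exp a_d$ are algebraically independent.

\paragraph{The derivation.}
Let $\lambda\colon\Lambda\to\Q$ be linear. By the independence just proved, there is a derivation $\partial$ of $\kappa$ that vanishes on $\R(\tau)$ and has $\partial\exp a=\lambda(0,a)\exp a$ for $a\in\Lambda_0$. By (b), there is a homomorphism $\chi\colon\Gamma\to\Q$ that vanishes on $v(P^\times)$ and sends $v(\e^{\gamma_i})$ to $\lambda([\gamma_i])$. Define
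\[
D_\lambda\Bigl(\sum_{\alpha\in\Gamma}f_\alpha X^\alpha\Bigr)=\sum_{\alpha\in\Gamma}\bigl(\partial f_\alpha+\chi(\alpha)f_\alpha\bigr)X^\alpha.
\]
This is a derivation of $\HH$ that vanishes on $P(x)$ and preserves $\kappa$ and $\mm$. It acts coefficient by coefficient, so $D_\lambda\exp\mu=\exp(\mu)D_\lambda\mu$ for $\mu\in\mm$.

Let $\lambda$ run through the coordinates for a basis of $\Lambda$, and take the $D_\lambda$ as the components of $\dd$. Then (F4) holds, and \eqref{eq:decomp} gives $\dd\e^g/\e^g=[g]+\dd\mu$. If $[g]=0$ then $g=\pi+\mu$, so $\dd g=\dd\mu$. This is (F5). \qed

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}
An \emph{instruction} replaces one register by $\ell+c\relu(\ell')$, where $c\in\R$ and $\ell,\ell'$ are affine functions of the registers. On a compact set, a program of $T$ instructions on $r$ registers is a ReLU network of width $r+1$ and depth $T$. We use $n$ input registers, $m$ output registers, and seven more, called $u_1,u_2,u_3,S,S',B,E$. The function $\clip(t)=\min\{1,\relu(t)\}$ can be written into a register with two instructions.

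Let $F$ be the given network, and number its $N\leq wL$ hidden neurons layer by layer. For $\beta\in\{0,1\}^N$, replace the ReLU at each neuron $q$ by multiplication by $\beta_q$. Let $z_p^\beta$ be the resulting affine function of $x$ at a hidden or output neuron $p$. It depends only on the bits of earlier layers. Throughout, $x$ lies in $K=[-1,2]^n$.

\paragraph{Reading a bit.}
Suppose that $S=\sum_q2^{-q}\beta_q$. Copy $S$ to $S'$, and repeat $q$ times
\[
B\leftarrow\clip\bigl(2^N(S'-\tfrac12)+1\bigr),\qquad S'\leftarrow2S'-B.
\]
Then $B=\beta_q$. If $|u_j|\leq M$ then $Bu_j=\relu(u_j+M(2B-1))-MB$. So on bounded sets the operation $u_i\leftarrow u_i\pm\beta_qu_j$ takes $O(N)$ instructions.

\paragraph{Evaluating $z_p^\beta$.}
Each coefficient of $z_p^\beta$ is an entry of a product of at most $L+1$ matrices, with inner dimensions $w+1$. Each matrix entry is a constant or a constant times a bit. Multiplying along a balanced tree expresses the coefficient as a binary arithmetic formula $\phi$ of depth $D=O(\log(2w)\log(2L))$.

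Following \citet{BC}, for $i\neq j$ the operation $u_i\leftarrow u_i\pm\phi u_j$ is a composite of at most $4^D$ such operations in which $\phi$ is a leaf. A sum is handled by doing its two terms in turn. For a product $\pm\phi'\phi''$, let $u_h$ be the third register and perform
\[
u_h\leftarrow u_h+\phi''u_j,\quad u_i\leftarrow u_i\pm\phi'u_h,\quad u_h\leftarrow u_h-\phi''u_j,\quad u_i\leftarrow u_i\mp\phi'u_h.
\]
Set $u_1=u_3=0$. Load $1,x_1,\dots,x_n$ in turn into $u_2$, each time adding the corresponding coefficient times $u_2$ to $u_1$. This computes $z_p^\beta(x)$ in $n(2w)^{O(\log2L)}$ instructions. One constant $M$ serves for all $\beta$ and all $x\in K$.

\paragraph{Finding the bits.}
Fix $\eta>0$ and an output $i$, and start with $S=E=0$. For $p=1,\dots,N$, run the evaluation above for $p$, and then perform
\[
B\leftarrow\clip(u_1/\eta),\qquad S\leftarrow S+2^{-p}B,\qquad E\leftarrow E+\min\{B,1-B\}.
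\]
Finally run the evaluation for output $i$. The final contents of $u_1$ and $E$ are continuous functions $f(x)$ and $E(x)\geq0$. Induction on $p$ shows two things. If $E(x)=0$, then every $B$ was a correct bit, and so $f(x)=F_i(x)$. If no pre-activation of $F$ at $x$ lies in $(0,\eta)$, then $E(x)=0$.

\paragraph{Removing the exceptional set.}
We use shifted inputs, in the spirit of \citet{LSYZ}. Fix $\eps>0$. Let $\mathcal A$ be the finite set of those $z_p^\beta$ that are not identically zero, together with the constant $1$. If $a_0,\dots,a_n\in\mathcal A$ are nonconstant, their gradients satisfy a nontrivial relation $\sum_jc_j\nabla a_j=0$. The equations $a_j(x+v_j)=0$ then force $\sum_jc_ja_j(v_j)=0$, which is a proper affine condition on $(v_0,\dots,v_n)$.

Choose vectors $v_0,\dots,v_n$ that avoid these finitely many conditions. Take them so small that $x+v_j\in K$ and $|F_i(x+v_j)-F_i(x)|\leq\eps$ for $x\in[0,1]^n$. Then $\max_j\min_{a\in\mathcal A}|a(x+v_j)|$ is positive and continuous. Take $\eta$ below its minimum on $[0,1]^n$. For each such $x$, some $j$ now has $E(x+v_j)=0$.

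The function $E$ is positive on the compact subset of $K$ where $f-F_i\geq\eps$. So $f-\lambda E\leq F_i+\eps$ on $K$ for large $\lambda$. It follows that
\[
\max_{0\leq j\leq n}\,(f-\lambda E)(x+v_j)
\]
is within $2\eps$ of $F_i(x)$ on $[0,1]^n$. We accumulate this maximum in the $i$th output register, and repeat for each $i$. There are $m(n+1)(N+1)$ evaluations in all. So the program has $mn^2(2w)^{O(\log2L)}$ instructions, whatever the value of $\eps$. \qed

\end{document}
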